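# The Exact Price of Ignoring Instantaneous Dependence in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A lagged environment model predicts each state variable correctly but treats the variables as independent given the past. Zhu et al. (2023) showed that planning in such a model can be suboptimal, and gave conditions under which it is not. We determine how much of the optimal return can be lost. For finite environments, we bound the loss by two quantities: a factor $\chi$ that measures how far the model's value function is from being additive, and the ROC curve for distinguishing real from simulated trajectories. For $\chi=2$, the planned policy earns at least $(1-\mathrm{AUC})/\mathrm{AUC}$ times the optimum. We construct environments showing that the bound cannot be improved for any $\chi$. For $n$ subsystems with separate dynamics and additive rewards, the worst-case ratio over $H$ steps is exactly $n^{-(H+1)}$. For two such subsystems with weakly correlated Gaussian noise, it decays exponentially in $H$, at a rate asymptotic to half of the model's log-likelihood gap.

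## 1 Introduction

Model-Based Reinforcement Learning (MBRL) obtains a policy by planning in a learned model. Widely used models sample the coordinates of the next state independently (Chua et al., 2018; Janner et al., 2019). Even with unlimited data, they recover only the marginals of the transition.

Zhu et al. (2023) call such models *lagged*, and call the missing structure *instantaneous dependence*. They prove that a lagged model yields an optimal policy under conditions that keep dependent variables from interacting in the value function. They also exhibit rewards for which it does not, and propose adding an estimated correlation matrix to the model.

Their conditions are fragile. Consider two assets that each follow their own dynamics, with a reward that is the sum of the two payoffs. As soon as one decision affects both assets, maximizing over that decision makes them interact in the value function. One would hope that the guarantee degrades gradually, and that weak dependence costs little.

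In this paper, we find out how far that hope is justified. We measure the true return of the lagged policy as a fraction of the optimal return, and make three contributions:

- We extend the optimality guarantee to a multiplicative bound for value functions that are additive only up to a factor $\chi$ (Theorem 4.4). Matching environments show that the bound is exact (Theorem 4.6).
- We show that the worst-case ratio for $n$ decoupled subsystems is $n^{-(H+1)}$ (Theorem 4.7). Planning for the best single subsystem always achieves $1/n$. Using the whole lagged model can therefore be exponentially worse than discarding most of it.
- For Gaussian noise with any correlation $\rho\ne0$, we construct two decoupled subsystems in which the lagged policy's return tends to $0$ while the optimal return tends to the maximum possible, $1$. As $\rho\to0$ and $\rho^2H\to\infty$, the worst-case ratio is $\exp(-(1/4+o(1))\rho^2H)$ (Theorems 4.8 and 4.9).

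## 2 Related Work

### 2.1 Model Error in Reinforcement Learning

The simulation lemma bounds value error by the transition error times the range of returns (Kearns & Singh, 2002), and Lobel & Parr (2024) give its tight form. Bhamidipaty et al. (2026) use that form to derive a tight horizon below which a model cannot be significantly exploited. Ariq & Ahmad (2026) bound errors in the difference between two policies' values. Sahabandu et al. (2021) and Lu et al. (2024) analyze nearly factored transitions, at an additive cost proportional to the distance from a product kernel.

These bounds become vacuous once the accumulated error term exceeds the optimal return. Ours use the fact that a lagged model is exact on additive functions, an instance of value equivalence (Grimm et al., 2020). They are multiplicative, and remain sharp when real and simulated trajectories are easy to distinguish.

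### 2.2 Correlation Gaps and Martingale Inequalities

Agrawal et al. (2012) introduced the price of correlations, which measures the cost of assuming independence when the uncertainty is drawn once. The repeated interaction of planning and dependence studied here does not arise in that setting.

Several of our tools have precedents. Our envelopes are feasible points of the approximate linear program for factored MDPs (Guestrin et al., 2003). Lemma 4.3 is a supermartingale counterpart of the sharp relation between reverse Hölder and Muckenhoupt weights (Dindoš & Wall, 2009). Functions of a martingale and its running maximum are standard in drawdown problems (Grossman & Zhou, 1993; Carraro et al., 2012), and they suggested our Gaussian example and potential function. What this paper adds is the reduction from lagged planning to such inequalities, the treatment of Gaussian noise, and the environments that attain the bounds.

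## 3 Preliminaries

### 3.1 Markov Decision Process (MDP)

An agent starts from a fixed state and acts at times $t=0,\dots,H$, where $H\ge1$. Action sets are finite. The transition kernels are $P_t$, and the rewards $r_t(s,a)$ are bounded and nonnegative. Any discounting is included in $r_t$. We write
$$G_t=\sum_{k<t}r_k(s_k,a_k),\qquad G=G_{H+1},\qquad J(\pi)=\mathbb E_\pi G,\qquad J^*=\max_\pi J(\pi),$$
and assume $J^*>0$. An environment is *finite* if its state spaces are finite.

### 3.2 Instantaneous Dependence

A state $s=(s_1,\dots,s_n)$ has $n$ *components*, each of which may contain several variables. The *lagged model* $\hat P_t(\cdot\mid s,a)$ is the product of the $n$ marginals of $P_t(\cdot\mid s,a)$. Expectation in this model is written $\hat{\mathbb E}$. Its optimal values are $\hat V_t$, and $\hat J=\hat V_0(s_0)$. The *lagged policy* $\hat\pi$ is any policy that is greedy in this model. All results hold for every tie-breaking rule.

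A function is *separable* if it has the form $\sum_i f_i(s_i)$. The kernels $P_t$ and $\hat P_t$ give the same expectation to every separable function.

An environment is *decoupled* if $r_t(s,a)=\sum_i r_{t,i}(s_i,a)$ with $r_{t,i}\ge0$, and the $i$-th marginal of $P_t(\cdot\mid s,a)$ depends only on $(s_i,a)$. The components then interact only through the shared action and through instantaneous dependence.

## 4 Theory

Section 4.1 defines the two quantities that govern the loss. Section 4.2 derives the guarantee, and Section 4.3 shows that it is exact. Section 4.4 treats Gaussian noise. Complete proofs are in the appendix.

### 4.1 Problem Formulation

The first quantity depends only on the lagged model.

**Definition 4.1.** For $\chi\ge1$, a *$\chi$-envelope* is a sequence of separable functions $U_0,\dots,U_H$, with $U_{H+1}=0$, such that
$$r_t(s,a)+\hat P_tU_{t+1}(s,a)\le U_t(s)\le\chi\hat V_t(s)$$
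for every action and every state reachable in the lagged model.

Backward induction gives $\hat V_t\le U_t$, so an envelope approximates $\hat V_t$ within a factor $\chi$.

**Lemma 4.2.** *Every decoupled environment has an $n$-envelope.*

*Proof.* Let $V_{t,i}$ be the optimal value of component $i$ alone, and set $U_t(s)=\sum_iV_{t,i}(s_i)$. Adding the $n$ Bellman inequalities gives the left inequality. Following the optimal policy of component $i$ shows that $\hat V_t\ge V_{t,i}$, which gives the right one. ∎

The second quantity measures how visible the dependence is. In a finite environment, a *probe* consists of a policy and a rule that chooses, after each action, a separable function $h_t$ of the next state. This function must be nonnegative almost surely, and have mean one, under $\hat P_t(\cdot\mid s_t,a_t)$. The probe generates *real* trajectories from the kernels $h_tP_t$ and *simulated* trajectories from $h_t\hat P_t$. Taking $h_t=1$ gives an ordinary rollout. Taking $h_t\propto\mathbf 1\{s_i=x\}$ conditions on the value of one component.

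For every probe, the likelihood ratio of real to simulated trajectories is
$$L=\prod_{t<H}\frac{P_t(s_{t+1}\mid s_t,a_t)}{\hat P_t(s_{t+1}\mid s_t,a_t)}.$$
Let $\mathbb Q$ be the simulated law. The distribution of $L$ under $\mathbb Q$ encodes the ROC curve of the best test between the two laws. Define
$$m_\chi=\int_0^\infty\mathbb Q(L>\lambda)^\chi\,d\lambda,\qquad M_\chi=\int_0^\infty\bigl(1-\mathbb Q(L\le\lambda)^\chi\bigr)\,d\lambda .$$
For integer $\chi$, these are the expected minimum and maximum of $\chi$ independent copies of $L$.

### 4.2 The return guaranteed by a lagged model

An envelope limits how strongly a policy can concentrate its return on any one event.

**Lemma 4.3.** *Suppose a finite environment has a $\chi$-envelope. For every policy $\pi$ there are a probe and a random variable $g\ge0$ such that $J(\pi)=\hat J\,\mathbb E_{\mathbb Q}[Lg]$ and*
$$\mathbb E_{\mathbb Q}[g\mathbf 1_A]\le1-(1-\mathbb Q(A))^\chi\quad\text{for every event }A.$$
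*If $\pi=\hat\pi$, then also $\mathbb E_{\mathbb Q}[g\mathbf 1_A]\ge\mathbb Q(A)^\chi$.*

**Proof sketch.** The probe reweights each transition by the envelope. After this change of measure, the normalized envelope can only decrease, while the normalized model value is a supermartingale that stays above $1/\chi$ times the envelope. We stop when the envelope first falls below a given level. This yields a differential inequality for the distribution of the normalized return $g$.

**Theorem 4.4.** *In a finite environment with a $\chi$-envelope,*
$$\frac{J(\hat\pi)}{J^*}\ \ge\ \max\left\{\frac{\inf m_\chi}{\sup M_\chi},\ \chi^{-(H+1)}\right\},$$
*where the infimum and supremum are over probes.*

At $\chi=1$ the lagged policy is optimal. The proof uses only that separable functions form a linear space, containing the constants, on which $P$ and $\hat P$ agree. We may therefore also allow terms that involve several mutually independent variables. In this sense the optimality guarantee of Zhu et al. (2023, Theorem 4.6) is the case $\chi=1$.

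The case $\chi=2$ has a simple form. Let AUC be the supremum, over probes, of the probability that a real trajectory has a larger $L$ than an independent simulated one, with ties counted as one half.

**Corollary 4.5.** *In a finite environment with a 2-envelope, and in particular with two decoupled components,*
$$\frac{J(\hat\pi)}{J^*}\ge\frac{1-\mathrm{AUC}}{\mathrm{AUC}}.$$

For example, suppose that two decoupled components are driven by fair signs with correlation $\rho$, independent over time, and that each component displays its own sign. The product of the signs is independent of either sign, so all probes give the same law of $L$. If $\rho\sqrt H\to\theta\ge0$ as $H\to\infty$, the central limit theorem shows that the guarantee tends to $\Phi(-\theta/\sqrt2)/\Phi(\theta/\sqrt2)$, where $\Phi$ is the normal distribution function.

### 4.3 The environments that attain the guarantee

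The first bound in Theorem 4.4 is exact even if the whole ROC curve is specified in advance.

**Theorem 4.6.** *Fix $\chi>1$, $\varepsilon>0$, and a finitely supported law on $[0,\infty)$ with mean one and rational probabilities. There is a finite environment with two components and a $\chi$-envelope such that $L$ has this law for every probe, and*
$$J(\hat\pi)/J^*\le m_\chi/M_\chi+\varepsilon .$$
*If $\chi\le2$, the environment is decoupled.*

**Proof sketch.** The agent waits for two random symbols to match while the prize shrinks. It first chooses between two versions of this game that have the same marginals. Dependence makes the match come late in one version and early in the other. An arbitrarily small bonus sends the lagged policy to the late version.

Probes cannot be replaced by ordinary rollouts in Theorem 4.4. To see this, add a first step in which component 1 activates the above environment with small probability, and otherwise let the noise be independent and the rewards zero. The ratio and $\chi$ are unchanged, but ordinary rollouts are almost indistinguishable.

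The second bound in Theorem 4.4 is exact for decoupled environments.

**Theorem 4.7.** *For all $n\ge2$ and $H\ge1$, the infimum of $J(\hat\pi)/J^*$ over finite decoupled environments is $n^{-(H+1)}$.*

### 4.4 The exponent under Gaussian noise

We call a decoupled environment *Gaussian* if
$$s_{t+1,i}=f_{t,i}(s_{t,i},a_t,e_{t+1,i}),\qquad e_{t+1}\sim\mathcal N(0,\Gamma).$$
Here the maps $f_{t,i}$ are measurable, each block $e_{t+1,i}$ is a standard normal vector, and $\Gamma$ may depend on $(t,s_t,a_t)$. The lagged model replaces $\Gamma$ by the identity. Its *likelihood gap* is
$$\kappa=\sup_{t,s,a}\left(-\tfrac12\log\det\Gamma\right),$$
the largest expected log-likelihood of the noise lost in one step. For two scalar noises with correlation $\rho$, we have $\kappa=-\frac12\log(1-\rho^2)\sim\rho^2/2$.

Arbitrarily weak correlation can cost almost the entire return.

**Theorem 4.8.** *For every $H$ there are Gaussian environments with two components, scalar noises of constant correlation $\rho\in(-1,1)$, total reward in $[0,1]$, and $J^*\ge1/2$, that have the following properties.*

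1. *For any $\rho\ne0$, there is one with four actions in which*
$$J(\hat\pi)\le e^{-\rho^2H/(2\pi^2)}\qquad\text{and}\qquad J^*\ge1-4e^{-\rho^2H/\pi^2}.$$
2. *For any $\varepsilon>0$ and $0<|\rho|\le\rho_0(\varepsilon)$, there is one in which $J(\hat\pi)\le e^{-(1/2-\varepsilon)\kappa H}$. Its number of actions depends only on $\varepsilon$.*
3. *For any $\hat\rho\ne\rho$, there is one with four actions in which planning with correlation $\hat\rho$ earns at most $e^{-(\rho-\hat\rho)^2H/(16\pi^2)}$.*

**Proof sketch.** The agent is asked to report the noise, and each component checks its own part of the report. The reward shrinks whenever the reports provide record evidence of correlation. The lagged model expects little such evidence, so it prefers honest reporting. In the real environment, the evidence keeps accumulating.

Part 3 also limits the remedy of adding an estimated correlation. To guarantee a constant fraction of the optimum, the estimate must be accurate to $O(H^{-1/2})$.

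Theorem 4.4 does not supply a matching guarantee, because a probe could condition on a far Gaussian tail, where the dependence is easy to see. The next theorem shows that decoupled environments cannot exploit those tails.

**Theorem 4.9.** *For every $n\ge2$ and $\varepsilon>0$ there are $c,\kappa_0>0$, depending on nothing else, such that every Gaussian environment with $n$ components and $\kappa\le\kappa_0$ satisfies*
$$J(\hat\pi)\ge c\,e^{-(1-1/n+\varepsilon)\kappa H}J^*.$$

Combining Theorems 4.8 and 4.9 identifies the exponent.

**Corollary 4.10.** *As $\kappa\to0$ and $\kappa H\to\infty$, the infimum of $J(\hat\pi)/J^*$ over two-component Gaussian environments with likelihood gap at most $\kappa$ is*
$$\exp\bigl(-(\tfrac12+o(1))\,\kappa H\bigr).$$

## 5 Conclusion

The guarantee for lagged models extends beyond additive value functions, and Theorem 4.6 shows that our extension is the best possible in terms of $\chi$ and the ROC curve. Separate dynamics, additive rewards and weak Gaussian correlation together still allow the lagged policy to lose almost all of the return over a long horizon.

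These are worst-case results for exact planning with nonnegative rewards. For Gaussian environments with $n\ge3$ components, we place the coefficient of $\kappa H$ between $1/2$ and $1-1/n$, and its exact value remains open.

## References

- Agrawal, S., Ding, Y., Saberi, A., and Ye, Y. Price of correlations in stochastic optimization. *Operations Research*, 2012.
- Ariq, A. H. and Ahmad, H. World models need not be right to rank policies right: Relative bounds and audit limits. arXiv:2611.01139, 2026.
- Bhamidipaty, L. M., Whitammer, E. S., Abel, D., Kochenderfer, M. J., and Ramamoorthy, S. Imperfect world models are exploitable. arXiv:2605.15960, 2026.
- Carraro, L., El Karoui, N., and Obłój, J. On Azéma–Yor processes, their optimal properties and the Bachelier–drawdown equation. *Annals of Probability*, 2012.
- Chua, K., Calandra, R., McAllister, R., and Levine, S. Deep reinforcement learning in a handful of trials using probabilistic dynamics models. *NeurIPS*, 2018.
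- Dindoš, M. and Wall, T. The sharp $A_p$ constant for weights in a reverse-Hölder class. *Revista Matemática Iberoamericana*, 2009.
- Grimm, C., Barreto, A., Singh, S., and Silver, D. The value equivalence principle for model-based reinforcement learning. *NeurIPS*, 2020.
- Grossman, S. J. and Zhou, Z. Optimal investment strategies for controlling drawdowns. *Mathematical Finance*, 1993.
- Guestrin, C., Koller, D., Parr, R., and Venkataraman, S. Efficient solution algorithms for factored MDPs. *JAIR*, 2003.
- Janner, M., Fu, J., Zhang, M., and Levine, S. When to trust your model: Model-based policy optimization. *NeurIPS*, 2019.
- Kearns, M. and Singh, S. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- Lobel, S. and Parr, R. An optimal tightness bound for the simulation lemma. *Reinforcement Learning Conference*, 2024.
- Lu, C., Shi, L., Chen, Z., Wu, C., and Wierman, A. Overcoming the curse of dimensionality in reinforcement learning through approximate factorization. arXiv:2411.07591, 2024.
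- Nelson, E. The free Markoff field. *Journal of Functional Analysis*, 1973.
- Sahabandu, D., Niu, L., Clark, A., and Poovendran, R. Scalable planning in multi-agent MDPs. arXiv:2103.15894, 2021.
- Ville, J. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
- Zhu, Z., Liu, Y., Tian, H., Yu, Y., and Zhang, K. Beware of instantaneous dependence in reinforcement learning. arXiv:2303.05458, 2023.

## Appendix A: Theory

### A.1 Proof of Lemma 4.3

Let $\mathcal F_t$ be the history up to and including $a_t$. Define
$$Y_t=G_t+\hat V_t(s_t),\qquad Z_t=G_t+U_t(s_t),\qquad Z_t^+=G_{t+1}+\hat P_tU_{t+1}(s_t,a_t).$$
The envelope conditions give
$$Y_t\le Z_t\le\chi Y_t,\qquad 0\le Z_t^+\le Z_t,\qquad Z_H^+=G. \tag{1}$$
By separability, $Z_t^+$ is the conditional mean of $Z_{t+1}$ under both $P$ and $\hat P$. Hence
$$J^*\le Z_0\le\chi\hat J. \tag{2}$$
In particular $\hat J>0$, and we rescale the rewards so that $\hat J=1$.

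**The probe.** Follow $\pi$, and take $h_t(s')=(G_{t+1}+U_{t+1}(s'))/Z_t^+$, or $h_t=1$ if $Z_t^+=0$. In both cases $Z_{t+1}=h_t(s_{t+1})Z_t^+$ almost surely. The weight $W_t=\prod_{k<t}h_k(s_{k+1})$ is positive $\mathbb Q$-almost surely. Put
$$y_t=Y_t/W_t,\qquad z_t=Z_t^+/W_t,\qquad z_{-1}=Z_0,\qquad g=y_{H+1}=z_H=G/W_H .$$
Since $Z_t/W_t=z_{t-1}$, (1) implies
$$z_t\le z_{t-1}\le\chi y_t\qquad(0\le t\le H). \tag{3}$$
In particular, $g\le\chi$.

If $h_t(s_{t+1})=0$, then $Z_{t+1}=0$. In that case $Y_{t+1}=0$ and, almost surely, $G=0$. Therefore $\mathbb E_{\mathbb Q}[Lg]=\hat{\mathbb E}[LG]=J(\pi)$, and for $t<H$,
$$\mathbb E_{\mathbb Q}[y_{t+1}\mid\mathcal F_t]=\hat{\mathbb E}[Y_{t+1}\mid\mathcal F_t]/W_t\le y_t .$$
Also $y_{H+1}\le y_H$. Thus $y$ is a $\mathbb Q$-supermartingale with $y_0=1$, and it is a martingale when $\pi=\hat\pi$.

**The distribution of $g$.** If $\chi=1$, the upper bound in the lemma follows from $g\le1$. Suppose $\chi>1$ and fix $c\in(0,\chi]$. Let $\tau$ be the first $t\in\{0,\dots,H\}$ with $z_t<c$, or $H+1$ if there is none. Since $z$ is nonincreasing, $\{\tau\le H\}=\{g<c\}$. On this event $y_\tau\ge c/\chi$, by (3) if $\tau\ge1$ and by $y_0=1$ if $\tau=0$. Optional stopping gives
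$$1\ge\frac c\chi\,\mathbb Q(g<c)+\mathbb E_{\mathbb Q}[g\mathbf 1_{g\ge c}].$$

The function $\varphi(c)=\mathbb E_{\mathbb Q}\max(g,c)-1$ is Lipschitz, with derivative $\mathbb Q(g<c)$ almost everywhere. The last display says that
$$\varphi(c)\le(1-1/\chi)\,c\,\varphi'(c).$$
So $c^{-\chi/(\chi-1)}\varphi(c)$ is nondecreasing. As $\varphi(\chi)=\chi-1$, we obtain
$$\varphi(c)\le(\chi-1)(c/\chi)^{\chi/(\chi-1)}.$$

Let $x=1-\mathbb Q(A)$. If $x>0$, choose $c=\chi x^{\chi-1}$. Then
$$\mathbb E_{\mathbb Q}[g\mathbf 1_A]\le1+\varphi(c)-cx\le1-x^\chi.$$
If $x=0$, the same bound follows from $\mathbb E_{\mathbb Q}g\le1$.

For $\pi=\hat\pi$ we have $\mathbb E_{\mathbb Q}g=1$, so applying the upper bound to the complement of $A$ gives the lower bound. ∎

### A.2 Proofs of Theorem 4.4 and Corollary 4.5

We have $\mathbb E_{\mathbb Q}[Lg]=\int_0^\infty\mathbb E_{\mathbb Q}[g\mathbf 1_{L>\lambda}]\,d\lambda$. Applying Lemma 4.3 to $\hat\pi$ and to an optimal policy gives
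$$J(\hat\pi)\ge\hat J\inf m_\chi,\qquad J^*\le\hat J\sup M_\chi.$$
This proves the first bound.

For the second, run $\hat\pi$ in the real environment. By (1) and separability,
$$\chi\,\mathbb E[Y_{t+1}\mid\mathcal F_t]\ge\mathbb E[Z_{t+1}\mid\mathcal F_t]=\hat{\mathbb E}[Z_{t+1}\mid\mathcal F_t]\ge\hat{\mathbb E}[Y_{t+1}\mid\mathcal F_t]=Y_t.$$
Since $Y_H=G$, it follows that $J(\hat\pi)\ge\chi^{-H}\hat J$. Now apply (2).

For the corollary, let $L_1,L_2$ be independent copies of $L$ under $\mathbb Q$. The AUC of a probe is
$$\mathbb E\bigl[L_1(\mathbf 1_{L_1>L_2}+\tfrac12\mathbf 1_{L_1=L_2})\bigr]=\tfrac12\mathbb E\max(L_1,L_2)=M_2/2,$$
and $m_2+M_2=\mathbb E[L_1+L_2]=2$. ∎

### A.3 Proof of Theorem 4.6

Let $N$ be a large multiple of all denominators in the prescribed law. We can write that law as the law of $Nq_j$, where $j$ is uniform on $\{1,\dots,N\}$ and $q$ is a probability vector. Set $H=N$ and $N_t=N-t+1$.

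**Transitions.** At time 0 the agent chooses *late* or *early*. This arranges $q$ in nondecreasing or nonincreasing order, respectively. At each time $t\ge1$, component $i$ receives a symbol $e_i\in\{1,\dots,N_t\}$. It stores its own symbols and all past actions. A *match* is the event $e_1=e_2$. The first match time $\tau$ is at most $N$, because $N_N=1$.

If no match has yet occurred, a match occurs at time $t$ with probability $q_t/(q_t+\dots+q_N)$. Given whether there is a match, the pair of symbols is uniform. After the first match, or if the denominator vanishes, the symbols are independent and uniform. Each symbol is marginally uniform in all cases.

In the lagged model, a match is independent of each single symbol. It therefore has probability $1/N_t$ under any separable reweighting. So for every probe, $\tau$ is uniform under $\mathbb Q$ given the first action. Multiplying the one-step ratios gives $L=Nq_\tau$, which has the prescribed law.

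**Rewards.** Let $b_0=1$ and $b_t=b_{t-1}N_t/(N_t+\chi-1)$. Equivalently,
$$b_{t-1}=\frac1{N_t}\,\chi b_t+\Bigl(1-\frac1{N_t}\Bigr)b_t. \tag{4}$$
For small $\delta>0$, put $w_t=b_t(1+\delta)^t$ in the early game and $w_t=b_t(1+\delta)^{t+1}$ in the late game.

At each time $t\ge1$ the agent either waits or stops by naming a symbol $x$. Only the first stop is rewarded, and stopping does not affect the symbols. If $\chi\le2$, the reward is
$$w_t\bigl(\mathbf 1\{e_1=x\}+(\chi-1)\mathbf 1\{e_2=x\}\bigr),$$
so the environment is decoupled. If $\chi>2$, replace the second indicator by $\mathbf 1\{e_1=e_2=x\}$. In either case the best stopping reward is $\chi w_t$ at a match and $w_t$ otherwise.

**The envelope.** For small $\delta$, the sequence $w_t$ is decreasing. Let $U_t=\chi w_t$ if the agent has not stopped before time $t$, and $U_t=0$ otherwise. Let $U_0$ be the late game's $\chi w_1$. These are functions of component 1 alone, and they satisfy the left inequality of Definition 4.1. The right inequality holds because an agent that has not stopped can always earn $w_t$.

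**The lagged policy.** When $\delta=0$, backward induction with (4) shows that waiting at time $t<N$ has model value $b_t$. For $\delta>0$, that value therefore lies between $(1+\delta)w_t$ and $(1+\delta)^Nw_t$. Choose $\delta$ with $(1+\delta)^N<\chi$. Then $\hat\pi$ stops exactly at the first match. It chooses the late game, since the two lagged games differ only by the reward factor $1+\delta$.

**The returns.** As $\delta\to0$, stopping at the first match has true return $\mathbb E_{\mathbb Q}[L\,\chi b_\tau]$ in either game. By (4),
$$\mathbb E_{\mathbb Q}[\chi b_\tau\mathbf 1_{\tau>k}]=(1-k/N)\,b_k.$$
For $k=(1-x)N$ with fixed $x\in[0,1]$, this equals
$$x\prod_{j=xN+1}^N\frac j{j+\chi-1}\ \longrightarrow\ x^\chi\qquad(N\to\infty).$$

Now take $x=\mathbb Q(L>\lambda)$, which has finitely many possible values, none depending on $N$. In the late game $\{L>\lambda\}=\{\tau>(1-x)N\}$, so $\mathbb E_{\mathbb Q}[\chi b_\tau\mathbf 1_{L>\lambda}]\to x^\chi$. In the early game $\{L>\lambda\}=\{\tau\le xN\}$, and the limit is $1-(1-x)^\chi$.

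Integrating over $\lambda$, the two returns tend to $m_\chi$ and $M_\chi$. The first return is $J(\hat\pi)$, and the second is at most $J^*$. Choosing $N$ large and then $\delta$ small completes the proof. ∎

### A.4 Proof of Theorem 4.7

The lower bound follows from Lemma 4.2 and Theorem 4.4.

For the example, fix $\gamma\in(1/n,1)$. At each time $t\ge1$, all components display the same fresh uniform symbol from $\{1,\dots,N\}$. In the lagged model the symbols are independent, and they are all distinct with probability $d_N\to1$. Choose $N$ so large that
$$n\gamma d_N>d_N+n(1-d_N)\ge1. \tag{5}$$
Each component also stores the past actions. At time 0 the agent chooses one of two games.

- In game A, it may stop once, at a time $t\in\{1,\dots,H\}$, by naming distinct symbols $x_1,\dots,x_n$. Component $i$ pays $\gamma^t$ if it displays $x_i$.
- In game B, it names one symbol at time 1. Each component that displays this symbol pays 1.

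The model value of A is at least $n\gamma d_N$, and that of B is at most $d_N+n(1-d_N)$. By (5), $\hat\pi$ chooses A.

In the real environment, stopping at time $t$ pays at most $\gamma^t$. For $t<H$, waiting has model value at least $nd_N\gamma^{t+1}>\gamma^t$. So $\hat\pi$ waits until time $H$ and earns $\gamma^H$, while game B earns $n$. Letting $\gamma\downarrow1/n$ proves the theorem. ∎

### A.5 Proof of Theorem 4.8

**Parameters.** Let $\psi$ map $\mathbb R$ to a finite symmetric set $B$. Let $\xi:B^2\to[-K,K]$ satisfy $\xi(x,-x)\le0$, and suppose that $\xi(\psi(e_1),\psi(e_2))$ has mean zero in the planner's model. Choose $p\in(0,1)$, $\beta\in(0,1/K)$ and $\Lambda$ such that
$$(1+\beta K)^p<\frac2{1+p},\qquad\Lambda>\frac{1+p}{1-p}. \tag{6}$$
Evaluating $\xi$ at $(\psi(e_1),\psi(e_2))$ under the true noise, define $\mu=\mathbb E\xi$ and $D=\mathbb E(1+\beta\xi)^{-1}$. The identity $(1+u)^{-1}=1-u+u^2/(1+u)$ gives
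$$D\le1-\beta\mu+\frac{\beta^2\,\mathbb E\xi^2}{1-\beta K}. \tag{7}$$

**The environment.** At time 0 the agent chooses contract A or B. At each time $t\ge1$, component $i$ displays $e_{t,i}$, and the agent then submits a report $a_t\in B^2$. Component $i$ remains *active* as long as every report has satisfied $a_{t,i}=\psi(e_{t,i})$. From the actions, each component computes
$$X_t=\prod_{k=1}^t(1+\beta\xi(a_k)),\qquad X_t^*=\max_{0\le k\le t}X_k,\qquad X_0=1.$$
After the last report, each active component pays $\frac12(X_H^*)^{-p}$ under contract A, and $\frac12\mathbf 1\{X_H\ge\Lambda\}$ under contract B. The environment is decoupled, and its total reward lies in $[0,1]$.

**The planner chooses A and reports honestly.** In the model, honest reporting makes $X$ a positive martingale. Ville's (1939) inequality states that a nonnegative martingale started at $x_0$ ever reaches $x$ with probability at most $x_0/x$. Hence, if reports after time $t$ are honest,
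$$\hat{\mathbb E}\bigl[(X_t^*/X_H^*)^p\mid\mathcal F_t\bigr]\ge\int_0^1(1-v^{1/p})\,dv=\frac1{1+p}. \tag{8}$$

Suppose that both components are active under contract A just before report $t$. By (8) and (6), reporting honestly from now on has model value at least
$$\frac{(X_{t-1}^*)^{-p}}{(1+p)(1+\beta K)^p}>\frac12(X_{t-1}^*)^{-p}.$$
A false report deactivates a component, so it earns at most the right-hand side. The planner therefore always reports honestly under A.

By (8), contract A has model value at least $1/(1+p)$. Under B, a reward above $1/2$ requires honest reports and $X_H\ge\Lambda$. By Markov's inequality and (6), B has model value at most $\frac12+\frac1{2\Lambda}<1/(1+p)$. So the planner chooses A.

**True returns.** Since $X_H^*\ge X_H$, Jensen's inequality gives
$$J(\hat\pi)\le\mathbb EX_H^{-p}\le(\mathbb EX_H^{-1})^p=D^{pH}. \tag{9}$$
Under A, reporting $(\psi(e_1),-\psi(e_1))$ keeps $X^*=1$ and earns at least $1/2$. Under B, honest reporting earns $\Pr(X_H\ge\Lambda)\ge1-\Lambda\,\mathbb EX_H^{-1}$. Therefore
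$$J^*\ge\max\{1/2,\ 1-\Lambda D^H\}. \tag{10}$$

By changing the sign of $e_2$, we may assume $\rho>0$ in parts 1 and 2, and $\rho>\hat\rho$ in part 3.

**Part 1.** Take $\psi=\operatorname{sign}$, $\xi(x_1,x_2)=x_1x_2$, $K=1$, $p=1/2$ and $\Lambda=4$. Then $\mu=\frac2\pi\arcsin\rho\ge2\rho/\pi$. The choice $\beta=\mu/2$ satisfies (6), and
$$D=\frac{1-\mu^2/2}{1-\mu^2/4}\le1-\frac{\mu^2}4\le e^{-\rho^2/\pi^2}.$$
Apply (9) and (10).

**Part 2.** Take an odd, finitely valued $\psi$ with $\mathbb E\psi(e_1)^2=1$ and with $c_1=\mathbb E[e_1\psi(e_1)]$ close to 1. Take $p$ close to 1, $\xi=x_1x_2$, $\beta=\mu/2$, and any $\Lambda$ allowed by (6).

If $c_k$ are the orthonormal Hermite coefficients of $\psi$, then $\mu=\sum_{k\ge1}c_k^2\rho^k\in[c_1^2\rho,\rho]$. As $\rho\to0$, condition (6) eventually holds and $\mathbb E\xi^2\to1$. By (7) and (9),
$$J(\hat\pi)\le\exp\bigl(-(1-o(1))\,p\,c_1^4\,\rho^2H/4\bigr),$$
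where the $o(1)$ term does not depend on $H$. The claim follows from $\kappa\sim\rho^2/2$.

**Part 3.** Take $\psi=\operatorname{sign}$, $\xi=x_1x_2-\frac2\pi\arcsin\hat\rho$, $K=2$, $p=1/2$ and $\Lambda=4$. Then $\frac2\pi(\rho-\hat\rho)\le\mu\le2$. The choice $\beta=\mu/16$ satisfies (6), and (7) gives $D\le1-\beta\mu+8\beta^2=1-\mu^2/32$. Apply (9). ∎

### A.6 Proof of Theorem 4.9

**The potential.** Fix $p>n-1$ and $\delta\in(0,1)$. Set $b=(p+1)/n>1$ and $\omega=\delta b^{-p}/n$. Let $\mathcal K$ be the convex cone of nonnegative vectors $(Y,Z_1,\dots,Z_n)$ that satisfy
$$\max_iZ_i\le Y\le Z,\qquad\text{where }Z=\sum_iZ_i.$$
On $\mathcal K$ define
$$F=\frac{Z^{p+1}}{(bZ-Y)^p},\qquad R=\sum_{i<j}\sqrt{Z_iZ_j},\qquad\Psi=F-\omega R,$$
with $F=0$ at the origin. The term $F$ determines the rate. The term $-\omega R$ compensates for steps that move value into the tails of the noise.

We can write $F=Zf(Y/Z)$ with $f(y)=(b-y)^{-p}$. Since $f$ is convex, so is $F$. Using $R\le nZ$ and $Z-\max_iZ_i\le R$, we obtain
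$$b^{-p}Z\le F\le f(1)Z,\qquad(1-\delta)F\le\Psi\le F, \tag{11}$$
$$0\le f(1)Z-F\le f'(1)(Z-Y)\le f'(1)R. \tag{12}$$
The derivative $\partial F/\partial Z$ has the sign of $bZ-(p+1)Y=b(Z-nY)\le0$. Hence decreasing the $Z_i$ within $\mathcal K$, with $Y$ fixed, cannot decrease $\Psi$.

**Lemma A.1.** *Let $(Y',Z_1',\dots,Z_n')$ be a bounded $\mathcal K$-valued function of the noise $e$, where $Z_i'$ depends only on $e_i$. Let $(Y,Z_1,\dots,Z_n)$ be its mean under $\mathcal N(0,I)$. Write $\Psi'$ and $\Psi$ for the corresponding potentials, and put $\kappa=-\frac12\log\det\Gamma$. Then, under $e\sim\mathcal N(0,\Gamma)$,*
$$\mathbb E\Psi'\ge\Bigl(1-\frac{p/(p+1)+o(1)}{1-\delta}\,\kappa\Bigr)\Psi\qquad\text{as }\kappa\to0.$$
*Here and in the proof, all $O(\cdot)$ and $o(\cdot)$ bounds depend only on $n$, $p$ and $\delta$.*

*Proof.* Norms and $\hat{\mathbb E}$ refer to $\mathcal N(0,I)$. Let $\ell$ be the density of $\mathcal N(0,\Gamma)$ with respect to this law, and let $\eta=\|\ell-1\|_2$.

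**Step 1: moments of the density.** The matrix $\Delta=\Gamma-I$ has trace zero. If $x_k$ are its eigenvalues, then $\kappa=\frac12\sum_k(x_k-\log(1+x_k))$. Every summand is nonnegative, so $\max_k|x_k|\to0$ and $\kappa=(\frac14+o(1))\sum_kx_k^2$. Gaussian integration gives
$$\eta^2=\prod_k(1-x_k^2)^{-1/2}-1=(2+o(1))\kappa. \tag{13}$$

Let $T_r\phi(e)$ be the average of $\phi(re+\sqrt{1-r^2}\,\tilde e)$ over a standard normal $\tilde e$. Nelson's (1973) theorem states that $\|T_r\phi\|_q\le\|\phi\|_2$ when $2\le q\le1+r^{-2}$. The operator $T_{1/5}$ maps the density of $\mathcal N(0,I+25\Delta)$ to $\ell$. Applying the product formula in (13) to $25\Delta$ therefore gives
$$\|\ell-1\|_{26}=O(\eta). \tag{14}$$

**Step 2: a first bound.** Call $d\in L^2$ an *interaction* if $\hat{\mathbb E}[d\mid e_i]=0$ for every $i$. The function $\ell-1$ is an interaction. By independence and the triangle inequality, $\|R'\|_2\le R$. Every interaction satisfies $\hat{\mathbb E}[dZ']=0$, so (12) yields
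$$|\hat{\mathbb E}[dF']|\le f'(1)\|d\|_2R,\qquad|\hat{\mathbb E}[dR']|\le\|d\|_2R. \tag{15}$$
Let $\sigma=R-\hat{\mathbb E}R'\ge0$. Jensen's inequality for $F$, together with (15), gives
$$\mathbb E\Psi'\ge\Psi+\omega\sigma-(f'(1)+\omega)\eta R.$$
This proves the lemma unless $\omega\sigma<(f'(1)+\omega)\eta R$. We may therefore assume that $\eta>0$, $R>0$ and $\sigma=O(\eta R)$.

**Step 3: $Z'$ is nearly constant.** Order the components so that $Z_1\ge Z_2\ge\cdots$. Then $Z_2>0$. Put $h_i=Z_i'/Z_i$, or $h_i=1$ if $Z_i=0$, and let $v_i=\hat{\mathbb E}\sqrt{h_i}\le1$. We have
$$\sigma=\sum_{i<j}\sqrt{Z_iZ_j}\,(1-v_iv_j).$$
Since $R\le n^2\sqrt{Z_1Z_2}$, the term $(1,2)$ shows that $1-v_1=O(\eta)$. For $j\ge2$, the term $(1,j)$ shows that $Z_j(1-v_j)\le\sigma=O(\eta Z)$.

Cauchy–Schwarz, applied to $(\sqrt{h_i}-1)(\sqrt{h_i}+1)$, gives $\hat{\mathbb E}|h_i-1|\le\sqrt{8(1-v_i)}$. Hence
$$\hat{\mathbb E}|Z'-Z|\le\sum_iZ_i\sqrt{8(1-v_i)}=O(\sqrt\eta\,Z). \tag{16}$$

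**Step 4: truncation.** Let $u=(\ell-1)\mathbf 1\{|\ell-1|\le\eta^{7/8}\}$. Its orthogonal projection onto the interactions is
$$d=u-\sum_i\hat{\mathbb E}[u\mid e_i]+(n-1)\hat{\mathbb E}u .$$
Thus $\|d\|_2\le\eta$ and $\|d\|_\infty\le2n\eta^{7/8}$. The projection fixes $\ell-1$, so (14) gives
$$\|\ell-1-d\|_2^2\le\|\ell-1-u\|_2^2\le\eta^{-21}\|\ell-1\|_{26}^{26}=O(\eta^5).$$
Applying (15) to $\ell-1-d$ and using $R=O(F)$, we get
$$\mathbb EF'\ge\hat{\mathbb E}[(1+d)F']-O(\eta^{5/2})F. \tag{17}$$
By (16),
$$\hat{\mathbb E}[d^2Z']\le\eta^2Z+\|d\|_\infty^2\,\hat{\mathbb E}|Z'-Z|=(1+O(\eta^{1/4}))\eta^2Z. \tag{18}$$

**Step 5: the rate.** Let $\alpha=1/(p+1)$. For small $\eta$ we have $1+d>0$, and
$$(1+d)^\alpha Z'=\bigl((1+d)F'\bigr)^\alpha(bZ'-Y')^{1-\alpha}.$$
Hölder's inequality therefore gives
$$\hat{\mathbb E}[(1+d)F']\ge\frac{\bigl(\hat{\mathbb E}[(1+d)^\alpha Z']\bigr)^{p+1}}{(bZ-Y)^p}.$$
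By Taylor's theorem, $\hat{\mathbb E}[dZ']=0$ and (18),
$$\hat{\mathbb E}[(1+d)^\alpha Z']\ge\Bigl(1-\frac{\alpha(1-\alpha)+o(1)}2\,\eta^2\Bigr)Z.$$
Combining these two bounds with (17) and (13) yields
$$\mathbb EF'\ge\Bigl(1-\bigl(\tfrac p{p+1}+o(1)\bigr)\kappa\Bigr)F.$$
Finally, $\mathbb ER'\le R$ by Cauchy–Schwarz, and $F\le\Psi/(1-\delta)$ by (11). The lemma follows. ∎

**Completing the proof.** Run $\hat\pi$ in the real environment. Let $Y_t=G_t+\hat V_t(s_t)$. Let $Z_{t,i}$ be the reward already collected by component $i$ plus $V_{t,i}(s_{t,i})$. By the proof of Lemma 4.2, $(Y_t,Z_{t,1},\dots,Z_{t,n})\in\mathcal K$. Write $\Psi_t$ for its potential.

Given $\mathcal F_t$, the variable $Z_{t+1,i}$ depends only on $e_{t+1,i}$ and has mean at most $Z_{t,i}$. The model mean of $Y_{t+1}$ is $Y_t$, because $\hat\pi$ is greedy. By monotonicity, the potential of the mean vector is at least $\Psi_t$.

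Choose $p$ close to $n-1$, then $\delta$ small, and then $\kappa_0$ small. Lemma A.1 gives
$$\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\ge e^{-(1-1/n+\varepsilon)\kappa}\,\Psi_t .$$
By (11), $\Psi_H\le nf(1)Y_H=nf(1)G$. The argument for (2) gives $\sum_iZ_{0,i}\ge J^*$, so $\Psi_0\ge(1-\delta)b^{-p}J^*$. The theorem follows with $c=(1-\delta)b^{-p}/(nf(1))$. ∎
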